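# Surfaces of Weighted Centers and Separate Complexity Bounds for the Constraints of a Convex Program

Claude

*Autonomous unpublished manuscript*

We study a convex program with $m$ constraints, each given by a bounded convex set with its own oracle. We construct a method which solves the program within normalized accuracy $\varepsilon$, or establishes that it has no $\varepsilon$-interior point, and which obeys a separate bound for every oracle. A $\vartheta_i$-self-concordant barrier, started at a point of asymmetry at most $\alpha_i$, is evaluated $O(\sqrt{\vartheta_i}\ln(2m\alpha_i/\varepsilon))$ times. A separation or linear minimization oracle of a $k_i$-dimensional set is called $O(k_i\ln(2m/\varepsilon))$ times. When all the oracles are barriers, the method is explicit and retains the usual bound on the number of Newton steps. For the other two kinds of oracles we bound the number of calls, but not the arithmetic cost.

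Key words: Convex optimization, interior point methods, surface of analytic centers, cutting plane methods, oracle complexity, decomposition

## 1 Introduction

Let a convex program be given as

$$\textit{minimize}\ \ c^Tu\ \ \textit{s.t.}\ \ A_iu+b_i\in G_i,\quad i=1,\dots,m\qquad[u\in\mathbf R^n].\tag{1}$$

The linear data are known. Each $G_i\subset\mathbf R^{k_i}$ is a closed and bounded convex set, accessible only through its own oracle.

Suppose first that the oracles compute $\vartheta_i$-self-concordant barriers. The usual approach adds the barriers and follows the path of centers of the sum, whose parameter is $\vartheta=\sum_i\vartheta_i$. Every barrier is then evaluated $O(\sqrt\vartheta)$ times per accuracy digit. A constraint with $\vartheta_i=1$, which on its own would need $O(1)$ evaluations per digit, is thus charged for all the others. In the same way, a cutting plane method may call every separation oracle on the order of $n$ times per digit, however small $k_i$ is.

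Nesterov and Nemirovski (1998) replaced the path with a multi-parameter surface of analytic centers, on which one is free to choose a route. They used this freedom to merge the phases of the method. The constraints are still combined by summation (their Section 6.1), and the resulting bound depends on the total $\vartheta$. This suggests the following question.

*If every constraint gets a parameter of its own, can the route be chosen so that every constraint is consulted only about as often as if it were the only one?*

We show that it can. The parameters of our surface are the weights of the barriers, rather than the right hand sides used in the cited paper. The rule for choosing the route also admits constraints which have no barrier. Under the normalization of Section 2.1, the method finds an $\varepsilon$-solution or shows that (1) has no $\varepsilon$-interior point. For all $i$ simultaneously, the number of calls to the $i$-th oracle is at most

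$$\begin{array}{ll}O(1)\sqrt{\vartheta_i}\,\ln(2m\alpha_i/\varepsilon)&\text{for a barrier},\\[2pt] O(1)\,k_i\ln(2m/\varepsilon)&\text{for a separation or linear minimization oracle}.\end{array}\tag{2}$$

Here $\alpha_i$ bounds the asymmetry of $G_i$ about a given interior point, and $O(1)$ stands for positive absolute constants. The other constraints enter (2) only through $\ln m$. For separation oracles and $\varepsilon\le\min\{1/m,1/16\}$, no deterministic method can improve (2) by more than a constant factor. With separation and linear minimization oracles the method uses exact moments of known log-concave distributions, as the center of gravity method does, and we do not estimate the cost of computing them.

The closest earlier result is due to Dong et al. (2022). For separation oracles they bound the *total* number of calls by $\sum_ik_i$ times a logarithm, and Ghadiri et al. (2024) give a weighted version of this total. Dong et al. offer the count of about $k_i$ calls per oracle as an intuition. We prove such a count, and we allow the three kinds of oracles to be mixed. In interior point methods, partial updating (Karmarkar (1984), Cohen et al. (2019), Lee et al. (2019)) likewise controls the total number of updates. Proximal path-following (Tran-Dinh et al. (2016)) isolates the cost of one barrier, taking the proximal problems for the rest of the program as solvable. Separate bounds for two oracles are known for Euclidean first-order methods (Lan (2016), Ivanova et al. (2020)), but they depend polynomially on $1/\varepsilon$ or on condition numbers.

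Several of our ingredients are borrowed. The homogeneous form is a variant of that of Ye, Todd and Mizuno (1994), and the Newton equation for a barrier is of the type used by Skajaa and Ye (2015). Moving through weighted centers is the target-following idea of Jansen et al. (1996). Raising the weight of a constraint which moves too fast resembles the device of Mądry (2013). The use of two volumes, for an inner and an outer approximation of a set, comes from Dong et al. (2022). The new element is a scheduling rule under which every constraint performs *its own* sequence of Newton steps, in installments and at its own pace.

Section 2 contains the assumptions and preliminaries. Section 3 presents the rule which decides where to move. Section 4 describes what a single constraint does. The complexity bounds are proved in Section 5, and Section 6 gives applications.

## 2 Preliminaries

### 2.1 Assumptions

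We assume that $G_i$ is nonempty and lies in the unit ball of a given norm $\|\cdot\|$ on $\mathbf R^{k_i}$ (the norm may depend on $i$), and that

$$\bigcap_i\operatorname{Ker}A_i=\{0\},\qquad |c^Tu|\le\max_i\|A_iu\|\quad\forall u.\tag{3}$$

The second condition fixes the scale of the objective. Each set has an oracle of one of three kinds, and to each we assign a *price* $p_i\ge1$.

**Bar.** We are given a point $\widehat z_i\in\operatorname{int}G_i$ and a number $\alpha_i\ge1$ such that $\widehat z_i+(\widehat z_i-z)/\alpha_i\in G_i$ for all $z\in G_i$. At an interior point, the oracle returns the gradient and the Hessian of a $\vartheta_i$-self-concordant barrier (s.-c.b.) $F_i$ for $G_i$. The price is $p_i=\sqrt{\vartheta_i}$.

**Sep.** Given $z$, the oracle either confirms that $z\in G_i$, or returns $g\ne0$ such that $g^Tz'\le g^Tz$ for all $z'\in G_i$. We set $p_i=k_i$ and $\alpha_i=1$.

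**Lin.** Given a linear form, the oracle returns its minimizer over $G_i$. We set $p_i=k_i$ and $\alpha_i=1$.

Let $\varepsilon\in(0,1]$, and let $c^*$ be the optimal value in (1), with $c^*=+\infty$ if (1) is infeasible. A point $u$ is an *$\varepsilon$-solution* if

$$c^Tu\le c^*+\varepsilon,\qquad \operatorname{dist}(A_iu+b_i,G_i)\le\varepsilon\quad\forall i.$$

It is *$\varepsilon$-interior* if every $G_i$ contains the ball of radius $\varepsilon$ centered at $A_iu+b_i$.

We also fix *priorities* $\pi_i>0$ with $\sum_i\pi_i=1$; the bounds (2) correspond to $\pi_i=1/m$. For a positive definite matrix $H$ we write $|h|_H=(h^THh)^{1/2}$, and $|\cdot|$ is the Euclidean norm.

### 2.2 Why the usual path does not suffice

Let us minimize $u_2$ over the unit disk in $\mathbf R^2$, with the barrier $F_1(u)=-\ln(1-|u|^2)$. We add $m-1$ copies of the constraint $-2\le u_1\le6$, each with its logarithmic barrier. On the path of centers of the sum,

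$$\frac{2u_1}{1-|u|^2}=(m-1)\Big[\frac1{2+u_1}-\frac1{6-u_1}\Big]\ge\frac{2(m-1)}{15}.$$

Hence $F_1''(u)\succeq\frac{2(m-1)}{15}I$ on the whole path. A Dikin ellipsoid of $F_1$ of radius $1/2$ which meets the path therefore has diameter at most $\sqrt{30/(m-1)}$. Covering the path from $u_2=0$ to $u_2=-1/2$ takes at least $\frac12\sqrt{(m-1)/30}$ such ellipsoids, although $\vartheta_1=1$. Our method reaches a fixed accuracy with $O(\ln m)$ evaluations of $F_1$.

### 2.3 Homogeneous form

Equip $\mathbf R\times\mathbf R^{k_i}$ with the norm $\|(\tau,z)\|=\max\{|\tau|,\|z\|\}$, and let $\|\cdot\|_*$ be the dual norm. Let

$$K_i=\{\tau(1,z)\mid\tau\ge0,\ z\in G_i\},$$

and let $K_i^*$ be the dual cone. If $G_i$ contains the ball of radius $\varepsilon$ centered at $z^\circ$, then

$$K_i\ \text{contains the ball of radius }\varepsilon/3\text{ centered at }(1,z^\circ).\tag{4}$$

Indeed, on the latter ball $\tau\ge2/3$ and $\|z-\tau z^\circ\|\le2\varepsilon/3$.

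For $w=(\tau,u)$ put $D_iw=(\tau,A_iu+\tau b_i)$ and $Jw=(-c^Tu,\tau c)$. The method moves in the linear space

$$\mathcal L=\Big\{(w,x,s)\ \Big|\ x_i=D_iw\ \ \forall i,\quad\sum_iD_i^Ts_i=Jw\Big\}.$$

Since $J$ is skew-symmetric, $\sum_is_i^Tx_i=0$ on $\mathcal L$. We call a pair $(x_i,s_i)$ *admissible* if

$$\operatorname{dist}(x_i,K_i)\le1,\qquad s_i^T(1,z)\ge-\pi_i\quad\forall z\in G_i,$$

and we put $q_i=1+\|s_i\|_*/\pi_i$.

**Lemma 2.1** *Let $(w,x,s)\in\mathcal L$, $w=(\tau,u)$, and let all the pairs $(x_i,s_i)$ be admissible.*

(i) *If $\tau\ge2/\varepsilon$, then $u/\tau$ is an $\varepsilon$-solution.*

(ii) *If $\tau<2/\varepsilon$ and an $\varepsilon$-interior point exists, then*

$$1+\|x_i\|\le5/\varepsilon\quad\forall i,\qquad\sum_i\pi_iq_i\le23/\varepsilon^2.$$

**Proof.** Each $x_i$ is within distance 1 of a point $\tau_i(1,z_i)$ with $\tau_i\ge0$ and $z_i\in G_i$. Hence

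$$\tau\ge-1,\qquad\|A_iu+\tau b_i-\tau z_i\|\le2.\tag{5}$$

For a feasible $u^\circ$ put $\xi_i=D_i(1,u^\circ)$. By the definition of $\mathcal L$,

$$\sum_is_i^T\xi_i=c^T(\tau u^\circ-u).\tag{6}$$

The left hand side is at least $-1$. Dividing (5) and (6) by $\tau$, we get (i).

In case (ii) we have $|\tau|\le2/\varepsilon$, so $\|x_i\|\le4/\varepsilon$ by (5). By (3), the right hand side of (6) is at most $\max_i\|\tau\xi_i-x_i\|\le6/\varepsilon$. Let $u^\circ$ be $\varepsilon$-interior. The vectors $\widehat s_i=s_i+\pi_i(1,0)$ belong to $K_i^*$, so (4) gives $\widehat s_i^{\,T}\xi_i\ge\frac\varepsilon3\|\widehat s_i\|_*$. Summing over $i$, we obtain

$$\frac\varepsilon3\sum_i\|\widehat s_i\|_*\le\frac6\varepsilon+1\le\frac7\varepsilon.$$

Therefore $\sum_i\pi_iq_i\le2+21/\varepsilon^2\le23/\varepsilon^2$. ∎

### 2.4 Barriers and log-concave distributions

The following facts are standard. For the construction see Nesterov and Nemirovski (1994), Proposition 5.1.4; the inequalities are collected in Nesterov and Tunçel (2014), Section 1.

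**Proposition 2.1** *Let $F$ be a $\vartheta$-s.-c.b. for a closed and bounded convex domain $G$, and let $K$ be the cone over $G$. Then*

$$\Psi(\tau,z)=400\,[F(z/\tau)-2\vartheta\ln\tau]$$

*is a logarithmically homogeneous s.-c.b. for $K$ with parameter $\nu=800\vartheta$. For $X\in\operatorname{int}K$ let $|\cdot|_X$ be the norm given by $\Psi''(X)$, and let $|\cdot|_X^*$ be its dual. Then*

(i) $-\Psi'(X)^TX=\nu$ *and* $|X|_X=|\Psi'(X)|_X^*=\sqrt\nu$;

(ii) $|\xi|_X\le-\Psi'(X)^T\xi$ *for all* $\xi\in K$;

(iii) *if $\ell=|h|_X<1$, then $X+h\in\operatorname{int}K$, $\ |\cdot|^*_{X+h}\le(1-\ell)^{-1}|\cdot|_X^*$, and*

$$|\Psi'(X+h)-\Psi'(X)-\Psi''(X)h|_X^*\le\ell^2/(1-\ell).$$

One call to the oracle for $F$ yields $\Psi'(X)$ and $\Psi''(X)$.

**Proposition 2.2** *Let $Y$ be a real random variable with a log-concave density, and let $\beta=(\mathbf EY^2)^{1/2}$.*

(i) *If $\mathbf EY\le\beta/4$, then $\operatorname{Prob}\{Y\ge0\}\le0.9$.*

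(ii) *If $\beta\le1/11$, then $\ln\mathbf Ee^{-Y}\le-\mathbf EY+60\beta^2$.*

**Proof.** Let $\varsigma$ be the standard deviation of $Y$. We use three facts from Lovász and Vempala (2007), Section 5: $\operatorname{Prob}\{Y\le\mathbf EY\}\ge1/e$; the density of $Y$ is at most $1/\varsigma$; and $\mathbf E|Y|^j\le(2j\,\mathbf E|Y|)^j$ for positive integers $j$.

In case (i) we have $\mathbf EY\le\varsigma/\sqrt{15}$, so $\operatorname{Prob}\{Y<0\}\ge1/e-1/\sqrt{15}>0.1$. In case (ii) we have $2e\beta\le1/2$, so

$$\mathbf Ee^{-Y}\le1-\mathbf EY+\sum_{j\ge2}(2e\beta)^j\le1-\mathbf EY+60\beta^2.\qquad∎$$

Recall also that a nonzero linear form of a random vector with a log-concave density has a log-concave density.

## 3 Where to move: the basic scheme

### 3.1 Requests

Put $\theta=65/64$. A *request* of a constraint is a pair $(H,d)$, where $H$ is a positive definite matrix and $d\ne0$ is a vector, both of dimension $k_i+1$. An increment $(\Delta x,\Delta s)$ of the pair $(x_i,s_i)$ *fulfils the fraction $r\ge0$* of the request if

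$$H\Delta x+\Delta s=rd,\qquad|H\Delta x-\Delta s|_{H^{-1}}\le\theta r|d|_{H^{-1}}.\tag{7}$$

Adding and subtracting the two vectors in (7), we get

$$|\Delta x|_H\le1.01\,r|d|_{H^{-1}},\qquad|\Delta s|_{H^{-1}}\le1.01\,r|d|_{H^{-1}}.\tag{8}$$

**Comment.** The equation in (7) is a Newton equation. With a single constraint the inequality would be automatic, because $\Delta x$ and $\Delta s$ would be orthogonal. Thus (7) guarantees to a constraint almost what it would have if it were alone. Moreover, (7) is *additive*: if two increments fulfil the fractions $r$ and $r'$ of the same request, then their sum fulfils the fraction $r+r'$.

With several constraints, we cannot in general fulfil the same fraction of all requests. We can always fulfil suitably chosen unequal fractions.

**Lemma 3.1** *Let $(H_i,d_i)$, $i=1,\dots,m$, be requests, let $a_i=|d_i|_{H_i^{-1}}$, and let $p=(p_1,\dots,p_m)$. There exist $t\in\mathbf R^m$ and $(\delta w,\delta x,\delta s)\in\mathcal L$ such that*

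$$t_i\ge p_i\quad\forall i,\qquad|t|\le65|p|,$$

*and $(\delta x_i,\delta s_i)$ fulfils the fraction $t_i/a_i$ of the $i$-th request for every $i$. They can be found by solving $O(1)\ln(2|p|)$ linear systems with the matrix*

$$J+\sum_iD_i^TH_iD_i.\tag{9}$$

**Proof.** By (3), the symmetric part of (9) is positive definite. Hence for every $t\in\mathbf R^m$ there is a unique $(\delta w,\delta x,\delta s)\in\mathcal L$ with

$$H_i\delta x_i+\delta s_i=t_id_i/a_i\quad\forall i.$$

It depends linearly on $t$, and $\delta w$ solves the system with matrix (9) and right hand side $\sum_it_iD_i^Td_i/a_i$.

Put $\rho_i(t)=|H_i\delta x_i-\delta s_i|_{H_i^{-1}}$. Since $\sum_i\delta s_i^T\delta x_i=0$, we have $|\rho(t)|=|t|$. Each $\rho_i$ is a seminorm, so

$$|\rho(t)-\rho(t')|\le|\rho(t-t')|=|t-t'|.$$

Consider the recurrence

$$t^0=0,\qquad t^{l+1}=p+\theta^{-1}\rho(t^l).$$

It satisfies $|t^{l+1}-t^l|\le\theta^{-l}|p|$. Thus $|t^l|\le65|p|$ for all $l$, and $t^l\ge p$ for $l\ge1$. Take the first $l\ge1$ with $\theta^l\ge|p|$. Then

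$$\theta^{-1}\rho_i(t^l)=t_i^{l+1}-p_i\le t_i^l+1-p_i\le t_i^l.$$

This is the inequality in (7) for $t=t^l$. ∎

### 3.2 The scheme

Every constraint has a *local procedure*, which calls its oracle and then opens a request. We start at the origin of $\mathcal L$, with no request open.

**Basic Scheme:**

1. Every constraint without an open request runs its local procedure and opens one.

2. Compute $t$ and $(\delta w,\delta x,\delta s)$ by Lemma 3.1. Add $\gamma(\delta w,\delta x,\delta s)$ to the current point, where
$$\gamma=\tfrac12\min_i\,a_i/t_i.$$
The fulfilled fraction of the $i$-th request grows by $\gamma t_i/a_i\le1/2$.

3. If $\tau\ge2/\varepsilon$, stop and return $u/\tau$. Otherwise close every request whose fulfilled fraction is at least $1/2$, and go to 1.

Every step other than the final one closes at least one request, and no fulfilled fraction exceeds 1. By additivity, the total increment received since a request was opened satisfies (7). While a request is open, the corresponding oracle is not called.

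Let $N_i$ be the number of oracle calls plus the number of requests made so far by the $i$-th constraint. In the next section we ensure the following two properties at all times, *whatever increments obeying these rules the constraint receives*.

**(A)** The pair $(x_i,s_i)$ is admissible.

**(B)** If $G_i$ contains a ball of radius $\varepsilon$, then, with an absolute constant $C$,

$$N_i\le Cp_i\ln\frac{2\alpha_i(1+\|x_i\|)\,q_i}{\varepsilon}.\tag{10}$$

## 4 Local procedures

In this section we fix a constraint and omit its index.

### 4.1 A constraint given by a barrier

Let $\Psi$ and $\nu$ be as in Proposition 2.1, and put

$$X^0=(1,\widehat z),\qquad\mu^0=\frac{\pi}{2\alpha\nu},\qquad S^0=-\mu^0\Psi'(X^0),\qquad\omega=\frac{0.02}{\sqrt\nu}.$$

The procedure works with the shifted pair $X=X^0+x$, $S=S^0+s$, and with a weight $\mu$, initially equal to $\mu^0$. It maintains the relations

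$$X\in\operatorname{int}K,\qquad|e|_X^*\le0.01,\qquad\text{where } e=\mu^{-1}S+\Psi'(X).\tag{11}$$

When run, it calls the oracle once, at $X$, and opens the request

$$H=\mu\Psi''(X),\qquad d=-\mu\,[e+\omega\Psi'(X)].$$

Once the fraction $r$ of this request is fulfilled, the current weight is defined to be $(1+r\omega)\mu$, where $\mu$ is the weight at opening. Since $|\omega\Psi'(X)|_X^*=0.02$, relation (11) gives

$$0.01\sqrt\mu\le|d|_{H^{-1}}\le0.03\sqrt\mu.\tag{12}$$

In particular, $d\ne0$.

**Proposition 4.1** *The procedure maintains (11) and has properties* (A) *and* (B).

**Proof.** $1^0$. Initially $e=0$. Suppose that (11) holds when a request is opened, and let $(\Delta x,\Delta s)$ fulfil a fraction $r\in[0,1]$ of it. We mark the new quantities by "$+$".

By (8) and (12), $\ell=|\Delta x|_X\le0.031r$, so $X^+\in\operatorname{int}K$. The equation in (7) gives

$$\mu^{-1}S^+=(1-r)e-(1+r\omega)\Psi'(X)-\Psi''(X)\Delta x.$$

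Consequently,

$$e^+=\frac{(1-r)e+r\omega\Psi''(X)\Delta x}{1+r\omega}+\big[\Psi'(X^+)-\Psi'(X)-\Psi''(X)\Delta x\big].$$

By Proposition 2.1.(iii),

$$(1-\ell)\,|e^+|^*_{X^+}\le0.01(1-r)+r\omega\ell+\frac{\ell^2}{1-\ell}\le0.01-0.008r\le0.01(1-\ell).$$

Thus (11) holds at all times.

$2^0$. By (11) and Proposition 2.1.(ii), both $S$ and $S^0$ lie in $K^*$. For $z\in G$ the definition of $\alpha$ gives $(1+\alpha)X^0-(1,z)\in K$, whence

$$(S^0)^T(1,z)\le(1+\alpha)\mu^0\nu\le\pi.\tag{13}$$

It follows that $s^T(1,z)=(S-S^0)^T(1,z)\ge-\pi$. Also $\operatorname{dist}(x,K)\le\|X^0\|=1$. This proves (A).

$3^0$. By (11), Proposition 2.1.(i) and (13),

$$\tfrac12\mu\nu\le S^TX\le(\pi+\|s\|_*)\|X\|\le\pi q(1+\|x\|).$$

Hence $\mu/\mu^0\le4\alpha q(1+\|x\|)$. Every closed request has multiplied $\mu$ by at least $1+\omega/2$, and $N$ is at most twice the number of requests. This proves (B). ∎

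**Remark 4.1** When all constraints are of this kind, (11) says that the method stays close to the $m$-parameter surface

$$\big\{(w,x,s)\in\mathcal L\ \big|\ S_i^0+s_i=-\mu_i\Psi_i'(X_i^0+x_i),\ \ \mu_i>0,\ \ i=1,\dots,m\big\}.$$

The weights $\mu_i$ are its parameters. Lemma 3.1 selects a route on which the weight of a constraint grows in step with the distance that the constraint travels in its own metric. A bound on the weight therefore bounds the distance.

### 4.2 A constraint given by a separation or linear minimization oracle

The procedure keeps polyhedral cones $P\supset K$ and $Q\supset K^*$, both initially equal to $\mathbf R^{k+1}$. Its progress is measured by

$$V=V_0^{-1}\int_Pe^{-s^T\xi-\pi\|\xi\|}\,d\xi\cdot\int_Qe^{-\sigma^Tx-\|\sigma\|_*}\,d\sigma,\tag{14}$$

where $V_0$ is chosen so that $V=1$ initially.

Let $\xi$ and $\sigma$ be random vectors whose densities are proportional to the two integrands, restricted to $P$ and $Q$. Both densities are log-concave. Put

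$$\bar\xi=\mathbf E\xi,\quad\bar\sigma=\mathbf E\sigma,\quad M_\xi=\mathbf E\xi\xi^T,\quad M_\sigma=\mathbf E\sigma\sigma^T,$$

and let $\lambda>0$ be the largest singular value of $M_\sigma^{1/2}M_\xi^{1/2}$. When run, the procedure makes *cuts* as long as $\bar\sigma^T\bar\xi\le\lambda/16$, recomputing these quantities after every cut. Then it opens a request.

**A cut.** Take unit vectors $f,f'$ with $(f')^TM_\sigma^{1/2}M_\xi^{1/2}f=\lambda$, and consider

$$\xi'=\bar\xi\pm\tfrac14M_\xi^{1/2}f,\qquad\sigma'=\bar\sigma\mp\tfrac14M_\sigma^{1/2}f'.$$

The average of $(\sigma')^T\xi'$ over the two choices of signs is $\bar\sigma^T\bar\xi-\lambda/16\le0$. Choose the signs so that $(\sigma')^T\xi'\le0$. One oracle call now yields either

(a) a nonzero $\eta\in K^*$ with $\eta^T\xi'\le0$, or

(b) a nonzero $\zeta\in K$ with $\zeta^T\sigma'\le0$.

For **Sep**, write $\xi'=(\tau',z')$. If $\tau'\le0$, take $\eta=(1,0)$; we count this as a call as well. Otherwise call the oracle at $z'/\tau'$. If this point is in $G$, take $\zeta=\xi'$. If the oracle returns $g$, take $\eta=(g^Tz'/\tau',-g)$.

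For **Lin**, find a minimizer $z$ of $(\sigma')^T(1,z)$ over $G$. If the minimum is nonpositive, take $\zeta=(1,z)$. Otherwise take $\eta=\sigma'$.

In case (a) we intersect $P$ with $\{\xi\mid\eta^T\xi\ge0\}$. In case (b) we intersect $Q$ with $\{\sigma\mid\zeta^T\sigma\ge0\}$. If $P$ loses its interior, then $\operatorname{int}G=\emptyset$; the procedure reports this and the method stops. The cone $Q$ always has an interior, since $K^*$ contains the $\|\cdot\|_*$-ball of radius 1 centered at $(1,0)$.

**The request.** When $\bar\sigma^T\bar\xi>\lambda/16$, put $\delta=10^{-5}$ and

$$H=\lambda^{-1}M_\sigma,\qquad v_\pm=\bar\sigma\pm H\bar\xi,\qquad d=\frac{\delta}{\sqrt\lambda}\,\frac{v_+}{|v_+|_{H^{-1}}}.$$

**Proposition 4.2** *The procedure is well defined and has properties* (A) *and* (B).

**Proof.** We shall see that $V$ never exceeds 1. In particular, the integrals in (14) stay finite and the moments exist.

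$1^0$. *A cut multiplies $V$ by at most $0.9$.* In case (a), let $Y=\eta^T\xi$. The inequality $\eta^T\xi'\le0$ gives

$$\mathbf EY\le\tfrac14|M_\xi^{1/2}\eta|=\tfrac14(\mathbf EY^2)^{1/2},$$

so Proposition 2.2.(i) applies. Case (b) is symmetric.

$2^0$. *Fulfilling a fraction $r\in[0,1]$ of a request decreases $\ln V$ by at least $r\delta/512$.* In this part, vectors $v_\pm$ and $d$ are measured in the norm $|\cdot|_{H^{-1}}$.

By the definition of $\lambda$,

$$M_\sigma=\lambda H,\qquad M_\xi\preceq\lambda H^{-1}.\tag{15}$$

Since $\bar\sigma\bar\sigma^T\preceq M_\sigma$ and $\bar\xi\bar\xi^T\preceq M_\xi$, we get $|\bar\sigma|_{H^{-1}}\le\sqrt\lambda$ and $|\bar\xi|_H\le\sqrt\lambda$. Thus $|v_+|^2\le4\lambda$, while

$$|v_+|^2-|v_-|^2=4\bar\sigma^T\bar\xi>\lambda/4.$$

It follows that $|v_+|>\sqrt\lambda/2$ and $|v_-|^2\le\frac{15}{16}|v_+|^2$. The latter implies $\theta|v_-|\le\frac{63}{64}|v_+|$. By (7),

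$$\begin{aligned}\bar\sigma^T\Delta x+\bar\xi^T\Delta s&=\tfrac12v_+^TH^{-1}(H\Delta x+\Delta s)+\tfrac12v_-^TH^{-1}(H\Delta x-\Delta s)\\&\ge\tfrac12\,r|d|\,\big(|v_+|-\theta|v_-|\big)\ \ge\ r\delta/256.\end{aligned}$$

By (8) and (15), both $\mathbf E(\sigma^T\Delta x)^2$ and $\mathbf E(\Delta s^T\xi)^2$ are at most $(1.01r\delta)^2$. Let $V^+$ be the new value of $V$. Proposition 2.2.(ii) yields

$$\ln\frac{V^+}V=\ln\mathbf Ee^{-\Delta s^T\xi}+\ln\mathbf Ee^{-\sigma^T\Delta x}\le-\frac{r\delta}{256}+120(1.01r\delta)^2\le-\frac{r\delta}{512}.$$

$3^0$. Both integrals in (14) are finite. The function $s^T\xi+\pi\|\xi\|$ is therefore nonnegative on $P$: otherwise it would be negative on an open subcone of $P$, and the first integral would diverge. Taking $\xi=(1,z)$ with $z\in G$, we get $s^T(1,z)\ge-\pi$.

In the same way, $\sigma^Tx\ge-\|\sigma\|_*$ on $Q\supset K^*$. Hence

$$\operatorname{dist}(x,K)=\max\{-\sigma^Tx\mid\sigma\in K^*,\ \|\sigma\|_*\le1\}\le1.$$

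This proves (A).

$4^0$. Let $G$ contain a ball of radius $\varepsilon$. For $\beta>0$, the integral of $e^{-\beta\|\xi\|}$ over a cone in $\mathbf R^{k+1}$ equals $(k+1)!\,\beta^{-(k+1)}$ times the volume of the part of the unit ball lying in the cone.

By (4), the part of the unit ball lying in $P$ contains a ball of radius $\varepsilon/4$. The part of the dual unit ball lying in $Q$ contains a ball of radius $1/2$. Further,

$$s^T\xi+\pi\|\xi\|\le\pi q\|\xi\|,\qquad\sigma^Tx+\|\sigma\|_*\le(1+\|x\|)\|\sigma\|_*.$$

We conclude that

$$V\ge\Big[\frac{\varepsilon}{8q(1+\|x\|)}\Big]^{k+1}.$$

By $1^0$ and $2^0$, every cut and every closed request has decreased $\ln V$ by at least $\delta/1024$, and the open request has not increased it. So $N\le1+(1024/\delta)\ln(1/V)$, and (B) follows. ∎

## 5 Main results

We complete the Basic Scheme with a second stopping rule. With $C$ taken from (10), consider the inequalities

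$$N_i\le8Cp_i\ln\frac{2\alpha_i}{\pi_i\varepsilon},\qquad i=1,\dots,m,\tag{16}$$

$$\sum_i\pi_i\frac{N_i}{p_i}\le8C\sum_i\pi_i\ln\frac{2\alpha_i}{\varepsilon}.\tag{17}$$

**Budget Test:** *If the next oracle call or request would violate (16) or (17), or if a local procedure reports that $\operatorname{int}G_i=\emptyset$, stop and claim that (1) has no $\varepsilon$-interior point.*

**Theorem 5.1** *Let the assumptions of Section 2.1 hold, with any mixture of the oracles* **Bar**, **Sep** *and* **Lin**, *and let the moments in Section 4.2 be computed exactly. Then the method terminates after at most $\sum_iN_i$ steps. It either returns an $\varepsilon$-solution, or correctly claims that there is no $\varepsilon$-interior point. The numbers $N_i$, and hence the numbers of oracle calls, satisfy (16) and (17).*

**Proof.** The Budget Test enforces (16) and (17). Every step is preceded by the opening of at least one request, so the method terminates within the stated number of steps. A returned point is an $\varepsilon$-solution by (A) and Lemma 2.1.(i).

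It remains to show that the Budget Test does not stop the method when an $\varepsilon$-interior point exists. In that case every $G_i$ contains a ball of radius $\varepsilon$, so no procedure reports an empty interior, and (B) applies. Let us run the scheme without the test. Calls and requests are made only at points with $\tau<2/\varepsilon$. At such points, (10) and Lemma 2.1.(ii) give

$$N_i\le Cp_i\ln\frac{10\alpha_iq_i}{\varepsilon^2},\qquad\sum_i\pi_iq_i\le\frac{23}{\varepsilon^2}.$$

In particular, $q_i\le23/(\pi_i\varepsilon^2)$, so

$$N_i\le Cp_i\ln\frac{230\alpha_i}{\pi_i\varepsilon^4}.$$

This implies (16). By concavity of the logarithm, $\sum_i\pi_i\ln q_i\le\ln(23/\varepsilon^2)$, which implies (17) in the same way. Hence the test is never triggered. ∎

With $\pi_i=1/m$, inequality (16) is the announced bound (2). If a call to the $i$-th oracle costs $\kappa_i>0$, we may instead take $\pi_i$ proportional to $\kappa_ip_i$. Then (17) bounds the total cost of the calls by $O(1)\sum_i\kappa_ip_i\ln(2\alpha_i/\varepsilon)$, in which $\ln m$ does not appear.

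When all the oracles are barriers, the separate bounds come without any loss in the order of the number of steps.

**Theorem 5.2** *Under the assumptions of Section 2.1, let all the oracles be of the kind* **Bar**, *and let $\pi_i=1/m$, $\vartheta=\sum_i\vartheta_i$ and $\alpha=\max_i\alpha_i$. Then the method makes at most*

$$O(1)\sqrt\vartheta\,\ln(2\alpha\vartheta/\varepsilon)$$

*steps. Each step requires one factorization of the matrix (9) and $O(1)\ln(2\vartheta)$ solves with it. For every $i$, the barrier $F_i$ is evaluated, and the term $D_i^TH_iD_i$ is changed, at most $O(1)\sqrt{\vartheta_i}\ln(2m\alpha_i/\varepsilon)$ times.*

**Proof.** Since $|p|=\sqrt\vartheta$, only the number of steps needs a proof. Let $\mu_i$ be the current weights and $\mu_*=\min_i\mu_i$. Let $\bar\mu_i$ be the weight at the opening of the current request, so that $\bar\mu_i\ge\mu_*/2$.

By (12) and Lemma 3.1,

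$$\gamma\ge\frac{0.01\sqrt{\mu_*/2}}{130\sqrt\vartheta}.$$

The step increases $\mu_i$ by

$$\bar\mu_i\,\omega_i\,\frac{\gamma t_i}{a_i}\ \ge\ \frac{\omega_ip_i}{0.03}\,\gamma\sqrt{\bar\mu_i}\ \ge\ O(1)\frac{\mu_*}{\sqrt\vartheta},$$

because $\omega_ip_i$ is an absolute constant. Thus every step multiplies $\mu_*$ by at least $1+O(1)\vartheta^{-1/2}$.

Since $m\le\vartheta$, initially $\mu_*\ge(1600\alpha\vartheta^2)^{-1}$. On the other hand, $\mu_i^0\le1$, and a request multiplies $\mu_i$ by at most $1+\omega_i$. So (16) gives

$$\ln\mu_i\le\omega_iN_i\le O(1)\ln(2m\alpha/\varepsilon)$$

at all times. The bound on the number of steps follows. ∎

**Remark 5.1** For separation oracles, (2) matches the classical lower bound for a single set (Nemirovski and Yudin (1983)). Take $c=0$, $A_i=I$, $b_i=0$ and the uniform norm, and make the other constraints void. The oracle keeps a box, initially the unit cube. At each call it halves the box along the next coordinate in cyclic order, keeping the half which lies on the other side from the query.

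After $k_i\lfloor\log_2(1/(4\varepsilon))\rfloor$ calls, the interior of the box still contains two cubes of radius $\varepsilon$ at distance more than $2\varepsilon$. Either cube could be $G_i$, and no answer is correct for both. Hence, for deterministic methods and $\varepsilon\le\min\{1/m,1/16\}$, the bound (2) for a separation oracle is optimal up to an absolute constant. In the same range, the bound for a barrier is the standard bound for that barrier alone. We do not know whether the term $\ln m$ is necessary for larger $\varepsilon$.

## 6 Application examples

### 6.1 Quadratic and semidefinite constraints

Consider constraints $|A_iu+b_i|\le1$, which include two-sided linear inequalities, with data normalized as in (3). Take $F_i(z)=-\ln(1-|z|^2)$ and $\widehat z_i=0$, so that $\vartheta_i=\alpha_i=1$. Theorem 5.2 gives a method with $O(1)\sqrt m\ln(2m/\varepsilon)$ steps in which *every* term of the Newton matrix is changed only $O(1)\ln(2m/\varepsilon)$ times. For linear constraints, the classical partial updating gives a count of this kind on average.

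A matrix inequality $-I\preceq Z_i(u)\preceq I$ of order $n_i$, with $Z_i$ affine, has a barrier with $\vartheta_i=2n_i$ and $\alpha_i=1$. This barrier is evaluated $O(1)\sqrt{n_i}\ln(2m/\varepsilon)$ times, however large the other constraints are.

### 6.2 Sums of functions of few variables

**Corollary 6.1** *Let nonempty sets $I_1,\dots,I_m$ cover $\{1,\dots,n\}$. Let $f_i:[-1,1]^{I_i}\to[-1,1]$ be continuous convex functions, each given by an oracle which returns a value and a subgradient. Then $\sum_if_i(u_{I_i})$ can be minimized over $[-1,1]^n$ within additive error $\varepsilon\in(0,1]$ in such a way that every $f_i$ is called at most $O(1)\,|I_i|\ln(2m/\varepsilon)$ times.*

**Proof.** We minimize $\frac1m\sum_iy_i$ over $(u,y)$, subject to

$$(u_{I_i},y_i)\in G_i=\{(z,y')\mid\|z\|_\infty\le1,\ \ \tfrac12f_i(z)\le y'\le1\}.$$

With the uniform norms, (3) holds. A separation oracle for $G_i$ needs at most one call to $f_i$. Put $\varepsilon'=\varepsilon/(6m)$. The point $u=0$, $y_i=3/4$ is $\varepsilon'$-interior, so Theorem 5.1 yields an $\varepsilon'$-solution $(u,y)$ within the stated number of calls.

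For every $i$ we can write $u_{I_i}=z_i+\varepsilon'h_i$, where $z_i$ and $h_i$ lie in the unit cube and $f_i(z_i)\le2y_i+2\varepsilon'$. The point $\bar u=u/(1+\varepsilon')$ therefore lies in $[-1,1]^n$, and by convexity

$$f_i(\bar u_{I_i})\le f_i(z_i)+2\varepsilon'\le2y_i+4\varepsilon'.$$

Since $2\sum_iy_i\le\min\sum_if_i+2m\varepsilon'$, the error at $\bar u$ is at most $6m\varepsilon'=\varepsilon$. ∎

### 6.3 Price-directive decomposition

Consider a program with $m$ compact convex blocks, a linear objective, and linear linking equations. Suppose that block $i$ enters only $k_i-1$ of these equations. Let $G_i\subset\mathbf R^{k_i}$ be the set of its possible contributions to them and to the objective, and let $u$ parameterize the collections of contributions which satisfy the linking equations. Solving the pricing subproblem of block $i$ is then a **Lin** oracle for $G_i$.

Suppose that, after the normalization of Section 2.1, an $\varepsilon$-interior point exists. By Theorem 5.1, an $\varepsilon$-solution is found with $O(1)\,k_i\ln(2m/\varepsilon)$ pricings of block $i$. This count does not depend on the total number of linking equations.
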